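# Optimal accuracy of the bootstrap of means under two-stage sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of $K$ random populations is drawn and about $n$ individuals are observed in each. We determine the accuracy of the population bootstrap for the studentized general mean, with six moments and no smoothness condition. The uniform error is $O_P(K^{-1}+n^{-1}K^{-1/2})$, and this rate is minimax. Under a nondegeneracy condition, the error is $O_P(K^{-1})$ outside a single interval of length $2(\log K)^2/n$, whatever the arithmetic nature of the observations. For counts and binary data this interval is centered at the origin. With twelve moments, bootstrap confidence bounds then have coverage error $O(K^{-1})$ at every level other than $1/2$. The uniform rate stated by Pons (2007) is shown to fail.

## Contents

1. Introduction
2. The studentized mean in a subdivided population
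3. Bootstrap approximation
4. Discussion

## 1. Introduction

In two-stage sampling, $K$ populations (or clusters) are selected at random and $n_k$ individuals are observed in the $k$-th one. The law of the studentized general mean may be estimated by resampling whole populations. For $n_k$ of order $K^\alpha$, $0<\alpha<1/2$, Pons [16, Proposition 3.5] stated that a weighted resampling has uniform error $o(K^{-1/2-2\alpha})$, assuming $6+\delta$ moments and continuous distributions. For the normalized mean the stated error is $O(K^{-1/2-2\alpha})$. The proof bounds $E|\sum_{i\le n_k}(X_{ki}-\mu)|^3$ by a multiple of $n_k$, whereas this moment has order $n_k^3$. Proposition 3.5 below gives a counterexample to both rates.

The established second order theory rests on smoothness. For i.i.d. data the studentized bootstrap has error $O_P(K^{-1})$ under Cramér's condition [11], while for lattice data the bootstrap loses its advantage in rate over the normal approximation [17]. Non-identical distributions are treated in [13], and first order results for clustered data are given in [6]. Expansions for two-stage designs appear in [14], where the studentized versions are formal. Djogbenou, MacKinnon and Nielsen [5] expand cluster-robust $t$-statistics under Cramér's condition. Gafarov and Ura [7] obtain refined two-sided critical values, with an expansion justified for bounded densities and moments of all orders. The weak Cramér conditions of [1, 18] admit some discrete laws, but no lattice law.

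Discreteness is sometimes smoothed by the statistic itself, as for sums of means with suitable sample sizes [4] and for network moments [19]. Studentization alone does not achieve this. In a three-point example, Götze and van Zwet [9] found an oscillating term of order $K^{-1/2}$ which persists away from the origin.

We show that the two sampling stages and the studentization together replace the smoothness condition. Let $n$ be the mean sub-sample size, with $\log^4K\le n\le K/\log^5K$. This range includes every $0<\alpha<1$. The results are the following.

R1 With six moments, the uniform bootstrap error is $O_P(K^{-1}+n^{-1}K^{-1/2})$ (Proposition 3.2).

R2 If the means of the nondegenerate populations take at least three values, the error is $O_P(K^{-1})$ outside one deterministic interval of length $2(\log K)^2/n$ (Proposition 3.2).

R3 For lattice data with twelve moments, the coverage error is then $O(K^{-1})$ at every level other than $1/2$ (Proposition 3.3).

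R4 No estimator improves on the rates in R1 and R2 (Proposition 3.4).

The main step is Lemma 2.3. It shows that the frequencies which can spoil the expansion lie almost on one line through the origin, and the slope of this line locates the exceptional interval.

Several tools are borrowed. The linearization of the studentized statistic is usual for self-normalized sums [12], and its remainder is handled by a concentration inequality in the spirit of [3]. Weyl differencing and the splitting of sums are used for quadratic statistics in [8, 2]. The additive structure of the set where a characteristic function is large was exploited by Halász [10].

## 2. The studentized mean in a subdivided population

Let $F_1,F_2,\dots$ be i.i.d. random distributions with means $\mu_k$ and variances $V_k$. Given them, the variables $X_{ki}$, $k,i\ge1$, are independent and $X_{ki}$ has distribution $F_k$. The law of $F_1$ is called the model. Write $X=X_{11}$, $\mu=EX$, $\gamma=\operatorname{Var}\mu_1$ and $\sigma^2=EV_1$.

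We observe $X_{ki}$ for $i\le n_k$, $k\le K$, where the sizes are deterministic and may depend on $K$. Let $N=\sum_k n_k$, $n=N/K$, $w_k=n_k/n$ and $\ell=\log K$. With $\widehat\mu_k$ the mean of the $k$-th sub-sample, put
$$
\widehat\mu=\frac1N\sum_k n_k\widehat\mu_k,\qquad 
\widehat S^2=\frac1{N^2}\sum_k n_k^2(\widehat\mu_k-\widehat\mu)^2,\qquad 
T=\frac{\widehat\mu-\mu}{\widehat S},\tag{1}
$$
and $G(x)=P(T\le x)$. A ratio with zero denominator is set to zero. The conditions involve a constant $M$.

C1 $E|X-\mu|^6\le M$, $\gamma\ge1/M$ and $\sigma^2\ge1/M$.

C2 $1/M\le w_k\le M$ for all $k$, and $\ell^4\le n\le K/\ell^5$.

C3 $E\{\min(V_1,1)\,q(\mu_1-\mu)^2\}\ge|q|^2/M$ for every real polynomial $q$ of degree at most two, where $|q|$ is the Euclidean norm of its coefficients.

Conditions C1 and C2 are always assumed, and C3 only where stated. A fixed model satisfies C3 for some $M$ exactly when the law of $\mu_1$ on $\{V_1>0\}$ is not carried by two points. For binary data, this means that the success probability takes at least three values in $(0,1)$.

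All statements are for $K\ge K_0$. Unless otherwise indicated, $K_0$ and the positive constants $c,C$ depend only on $M$, and on the bound $A$ where one is introduced.

Let $b^2=K\operatorname{Var}\widehat\mu=K^{-1}\sum_k w_k^2(\gamma+\sigma^2/n_k)$, $\lambda_k=w_k/b$ and $Y_k=\lambda_k(\widehat\mu_k-\mu)$. Then $b$ and the $\lambda_k$ lie in $[c,C]$, $EY_k^6\le C$ and $\sum_k EY_k^2=K$. Define
$$
\kappa=\frac1K\sum_k EY_k^3,\qquad \Psi(x)=\Phi(x)+\frac{\kappa}{6\sqrt K}(2x^2+1)\phi(x),\tag{2}
$$
$$
D(t,s)=\sum_k\Big(1-\big|Ee^{i(tY_k+sY_k^2)}\big|^2\Big).\tag{3}
$$

### 2.1. Reduction to a line of frequencies

We use two inequalities of Esseen [15, Chapters III and V]. For a random variable $S$ and $\delta>0$, the concentration inequality is
$$
Q(S,\delta):=\sup_yP(y\le S\le y+\delta)\le C\delta\int_{|u|\le1/\delta}|Ee^{iuS}|\,du .
$$
If $\Lambda$ has bounded variation, limits $0$ at $-\infty$ and $1$ at $+\infty$, and a bounded derivative, the smoothing inequality is
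$$
\sup_y|P(S\le y)-\Lambda(y)|\le C\delta\sup|\Lambda'|+C\int_{|u|\le1/\delta}\Big|Ee^{iuS}-\int e^{iuy}d\Lambda(y)\Big|\frac{du}{|u|}.
$$

The first lemma will serve for both the sample and the bootstrap. In this subsection only, let $(Y_k,W_k)$, $k\le K$, be any independent pairs with
$$
1/A\le W_k\le A,\qquad EY_k=0,\qquad EY_k^6\le A,\qquad \sum_kEY_k^2=K.
$$
Define $\kappa,\Psi,D$ by (2) and (3), and put
$$
Z=(Z_1,Z_2,Z_3)=K^{-1/2}\sum_k\{(Y_k,Y_k^2,W_kY_k)-E(Y_k,Y_k^2,W_kY_k)\},
$$
$$
\beta=K^{-1/2}\sum_kEW_kY_k,\qquad \bar y=\frac{\sum Y_k}{\sum W_k},\qquad B^2=\frac1K\sum_k(Y_k-W_k\bar y)^2 .
$$
Let $T=Z_1/B$ and $L_x=Z_1-xZ_2/(2\sqrt K)$. The statistic (1) is the case $W_k=w_k$, for which $\beta=0$.

**Lemma 2.1** *Let $|x|\le3\sqrt\ell$, $1\le H\le\sqrt K$ and $\delta=1/(H\sqrt K)$. Suppose that*
$$
D\big(t,-tx/(2\sqrt K)\big)\ge\ell^2\qquad\text{for }\ell^{-1/3}\le t\le H.\tag{4}
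$$
*Then*
$$
|P(T\le x)-\Psi(x)|\le C(\delta+|\beta|/K).\tag{5}
$$
*Moreover, let $R=K^{-1/2}\sum_kR_k$, where $R_k$ is a centered function of $(Y_k,W_k)$ with values in $\mathbb R^4$ and $E|R_k|^3\le A'$. Then for $r>0$, with $C$ depending also on $A'$,*
$$
P\{|L_x-x|\le r(1+|R|^3)\}\le C(\delta+r).\tag{6}
$$

*Proof.* Let $\theta=x/(2\sqrt K)$ and $\xi_k=Y_k-\theta(Y_k^2-EY_k^2)$, so that $L_x=K^{-1/2}\sum\xi_k$. Let $f_k$ be the characteristic function of $\xi_k$, and $D_x(t)=\sum(1-|f_k(t)|^2)=D(t,-t\theta)$.

*Concentration.* The $\xi_k$ have bounded third absolute moments and $\sum E\xi_k^2\sim K$. Hence $D_x(t)\ge cKt^2$ for $|t|\le\ell^{-1/3}$. With (4), this gives $\int_{-H}^He^{-D_x(t)/4}dt\le C/\sqrt K$.

Let $J$ be a uniform random subset of $\{1,\dots,K\}$, independent of the data, and let a subscript $J$ restrict a sum to $J$. We have
$$
E_J\prod_{k\in J}|f_k|=\prod_k\frac{1+|f_k|}2\le e^{-D_x/4}.
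$$
The concentration inequality therefore yields $E_JQ(L_{x,J},\delta)\le C\delta$.

Now $|R|^3\le8\max(|R_J|^3,|R_{J^c}|^3)$, and $E|R_{J^c}|^3\le C$ for every $J$ by Rosenthal's inequality. Use the symmetry between $J$ and $J^c$, and condition on $J$ and on the pairs indexed by $J^c$. The probability in (6) is at most
$$
2E_J\Big[Q(L_{x,J},\delta)\,E\{1+2r(1+8|R_{J^c}|^3)/\delta\}\Big]\le C(\delta+r).
$$

*Expansion of $L_x$.* Let $\xi_k'=\xi_k1\{|Y_k|\le K^{1/3}\}$ and $L'=K^{-1/2}\sum\xi_k'$. Then $P(L'\ne L_x)\le A/K$, and the truncation changes $D_x$ by $O(1/K)$. Also $E\xi_k'^4\le C$, because $|\xi_k'|\le2|Y_k|+1$.

From $E|Y_k|^j1\{|Y_k|>K^{1/3}\}\le AK^{-(6-j)/3}$, $0\le j\le 6$, we get
$$
EL'=O(1/K),\qquad \nu^2:=\operatorname{Var}L'=1-\frac{x\kappa}{\sqrt K}+O\Big(\frac{1+x^2}K\Big),
$$
$$
\kappa':=\frac1{K\nu^3}\sum_kE(\xi_k'-E\xi_k')^3=\kappa+O\Big(\frac{1+|x|}{\sqrt K}\Big).
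$$
Let $f$ be the characteristic function of $(L'-EL')/\nu$. For $|u|\le\nu\ell^{-1/3}\sqrt K$, Taylor's formula gives $\log f(u)=-u^2/2+(iu)^3\kappa'/(6\sqrt K)+O(u^4/K)$. Hence
$$
\Big|f(u)-e^{-u^2/2}\Big(1+\frac{(iu)^3\kappa'}{6\sqrt K}\Big)\Big|\le\frac CK(u^4+u^6)e^{-u^2/4}.
$$
For larger $|u|\le\nu/\delta$, (4) gives $|f(u)|\le Ce^{-\ell^2/2}$. By the smoothing inequality, uniformly in $y$,
$$
P\Big(\frac{L'-EL'}\nu\le y\Big)=\Phi(y)+\frac{\kappa'}{6\sqrt K}(1-y^2)\phi(y)+O(\delta).\tag{7}
$$
Take $y=(x-EL')/\nu=x+x^2\kappa/(2\sqrt K)+O((1+|x|^3)/K)$. Between $x$ and $y$ the normal density is at most $C\phi(x)$, which absorbs the powers of $x$. A Taylor expansion gives $P(L_x\le x)=\Psi(x)+O(\delta)$.

*Comparison with $T$.* We have $|\bar y|\le A|Z_1|/\sqrt K$, $|\beta|\le A\sqrt K$ and
$$
B^2=1+\frac{Z_2}{\sqrt K}-\frac{2\bar y(Z_3+\beta)}{\sqrt K}+\frac{\bar y^2}K\sum_kW_k^2 .
$$
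The event $|Z|\le c\sqrt K$ has probability at least $1-CK^{-3/2}$. On it, for $c$ small, $|B^2-1|\le C|Z|/\sqrt K\le1/2$ and
$$
\Big|B-1-\frac{Z_2}{2\sqrt K}\Big|\le\frac{C(1+|\beta|)(1+|Z|^2)}K .\tag{8}
$$
If, on this event, exactly one of $T\le x$ and $L_x\le x$ holds, then $Z_1$ lies between $xB$ and $x(1+Z_2/(2\sqrt K))$. Thus $|x|\le2|Z_1|$, and (8) gives $|L_x-x|\le C(1+|\beta|)(1+|Z|^3)/K$. Applying (6) with $R=(Z,0)$ proves (5). ∎

### 2.2. Smoothing by the sampling of individuals

We return to the two-stage sample. Let $\psi(\tau)=Ee^{i\tau(X_{11}-X_{12})}=E|\int e^{i\tau x}dF_1(x)|^2$.

**Lemma 2.2** *For $v=(t,s)$, the following bounds hold.*

*(i) $D(v)\ge cK\min(t^2/n,1)$ if $|t|\le cn$ and $|s|\le c|t|$.*

*(ii) $D(v)\ge cKs^2/n^2$ if $|s|\le cn$, whatever $t$.*

*(iii) $\{D(v)/K\}^{1/2}\ge c\{1-\psi(t/(bn))\}^{1/2}-C|s|/n$ for all $v$.*

*(iv) Under C3, $D(v)\ge cK\min(|v|^2,1/n)$ if $|v|\le cn$.*

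*Proof.* Take $\mu=0$. Let $\bar X$ be the mean of $m$ observations $X_i$ from one population $F$, with mean $a$ and variance $V$, where $n/M\le m\le Mn$. Put $g(y)=ty+sy^2$, $z=e^{ig(\bar X)}$ and $d_m(t,s)=\operatorname{Var}z=1-|Ez|^2$. Since $D(t,s)=\sum_kd_{n_k}(\lambda_kt,\lambda_k^2s)$, it suffices to bound $d_m$. Note that $d_m\ge E\operatorname{Var}(z\mid F)$ and that $m$ is large.

Call $F$ regular if $\int x^6dF\le C_0$ and $V\ge1/C_0$. By the Hölder and Markov inequalities, the other populations contribute at most $C(C_0^{-1}+C_0^{-2/3})$ to $EV$. As $V$ is bounded on regular populations, $F$ is regular with probability at least $c$ once $C_0$ is large. Under C3, the same argument applied to $\min(V,1)(t+2sa)^2$ gives
$$
P(F\text{ regular},\ |t+2sa|\ge c|v|)\ge c.\tag{9}
$$

Fix a regular $F$ and let $\tau=t+2sa$. We claim that
$$
\operatorname{Var}(z\mid F)\ge c\min(\tau^2/m,1)\qquad\text{if }|\tau|\le cm,\ |s|\le m^{1/4}|\tau|.\tag{10}
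$$
In the proof of (10), expectations are conditional on $F$. Let $u_i=X_i-a$. By regularity there is a constant $C_1$ such that, with probability at least $c$,
$$
|u_1|\le C_1,\qquad |u_2|\le C_1,\qquad |u_1-u_2|\ge1/C_1 .\tag{11}
$$
Let $\bar u=m^{-1}\sum_{i\ge2}u_i$ and $h(u)=Ee^{ig(a+\bar u+u/m)}$, so that $h(u_i)=E(z\mid u_i)$. For $|u|\le C_1$,
$$
|h'(u)-i\tau h(u)/m|\le\frac{2|s|}m\Big(E|\bar u|+\frac{|u|}m\Big)\le C|\tau|m^{-5/4}.
$$
Hence $|h(u)-e^{i\tau u/m}h(0)|\le C|\tau|m^{-5/4}$ on this range.

If $|h(0)|\le1/2$, then $|h|\le3/4$ on $[-C_1,C_1]$, and so $|Ez|\le1-c$. Otherwise $|h(u_1)-h(u_2)|\ge c|\tau|/m$ on the event (11), so that $\operatorname{Var}h(u_1)\ge c\tau^2/m^2$. The variables $h(u_i)-Ez$ are projections of $z-Ez$ on orthogonal subspaces, whence $\operatorname{Var}z\ge m\operatorname{Var}h(u_1)$. This proves (10).

(i) For regular $F$ and $|s|\le c|t|$ we have $|t|/2\le|\tau|\le2|t|$. Apply (10).

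(ii) Condition on a regular $F$. Write $\bar X=S_1+S_2$, where $S_1$ collects the first $\lfloor m/2\rfloor$ terms. Let $\widetilde S_j$ be the difference of two independent copies of $S_j$. Two applications of the Cauchy–Schwarz inequality give
$$
|Ez|^4\le E\cos(2s\widetilde S_1\widetilde S_2)\le1-2s^2E\widetilde S_1^2E\widetilde S_2^2+\tfrac23s^4E\widetilde S_1^4E\widetilde S_2^4 .
$$
Here $E\widetilde S_j^2\ge c/m$ and $E\widetilde S_j^4\le C/m^2$. So the right side is at most $1-cs^2/m^2$ when $|s|\le cm$.

(iii) Replace $X_1$ by a new observation $X_1'$ from the same population, obtaining $\bar X'$ and $z'$. Unconditionally, $\|z-z'\|_2\le2\sqrt{d_m}$. Moreover
$$
g(\bar X)-g(\bar X')=(X_1-X_1')\{t+s(\bar X+\bar X')\}/m .
$$
Therefore $2\sqrt{d_m}\ge\{2-2\psi(t/m)\}^{1/2}-C|s|/m$. It remains to note that $\lambda_k/n_k=1/(bn)$.

(iv) The inequality $1-\cos y\ge y^2/2-|y|^3/6$ gives $d_m\ge\operatorname{Var}g(\bar X)-C|v|^3$. We have $\|g(\bar X)-g(a)\|_2\le C|v|/\sqrt m$, and $\operatorname{Var}g(a)\ge|v|^2/M$ by C3. Thus $d_m\ge c|v|^2$ for $|v|\le c'$, with $c'$ a small constant. For $c'\le|v|\le cm$, (9) and (10) give $d_m\ge c/m$. ∎

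### 2.3. Expansion of the distribution function

Let
$$
\mathcal T=\{(t,s):\ \ell^{-1/2}\le t\le2\sqrt K,\ |s|\le2t\sqrt{\ell/K}\}.
$$
A point $v=(t,s)\in\mathcal T$ is called *resonant* if $D(v)\le\ell^3$. Its *direction* is $x(v)=-2\sqrt K\,s/t$.

**Lemma 2.3** *Every resonant point satisfies*
$$
t\ge cn,\qquad |s|\le Cn\ell^{3/2}/\sqrt K,\qquad 1-\psi(t/(bn))\le C\ell^3/K.\tag{12}
$$
*Under C3, any two resonant points satisfy $|x(v_1)-x(v_2)|\le C\ell^{3/2}/n$.*

*Proof.* If $t<cn$, Lemma 2.2(i) gives $D(v)\ge cK/(n\ell)\ge c\ell^4$, so $v$ is not resonant. Since $|s|\le4\sqrt\ell\le cn$ on $\mathcal T$, part (ii) of that lemma gives the second bound. Part (iii) then gives the third.

Let $v_j=(t_j,s_j)$ be resonant, with $t_1\le t_2$, and let $\eta>0$ be a small constant. By Dirichlet's approximation theorem there are integers $p,q$ with
$$
1\le q\le t_1/(\eta n),\qquad |qt_2-pt_1|\le\eta n.
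$$
Put $\rho=qt_2/t_1$. Then $q\le\rho$, $0\le p\le2\rho$ and $\rho\le C\sqrt K/n$.

Consider $v=(t,s)=qv_2-pv_1$. We have $|t|\le\eta n$, and (12) gives $|s|\le C\rho n\ell^{3/2}/\sqrt K\le C\ell^{3/2}$. So $v$ is in the range of Lemma 2.2(iv).

With $Y_k'$ an independent copy of $Y_k$,
$$
D(t,s)=2\sum_kE\sin^2\big[\{t(Y_k-Y_k')+s(Y_k^2-Y_k'^2)\}/2\big].
$$
By Minkowski's inequality, $\sqrt D$ is subadditive, and it is even. Hence
$$
D(v)\le9\rho^2\ell^3\le CK\ell^3/n^2\le CK/(n\ell).
$$
This is $o(K/n)$, so the minimum in Lemma 2.2(iv) must be $|v|^2$. It follows that $|v|\le C\rho\ell^{3/2}/\sqrt K$. Finally,
$$
\rho t_1\Big|\frac{s_2}{t_2}-\frac{s_1}{t_1}\Big|=\Big|s-t\frac{s_1}{t_1}\Big|\le2|v|.
$$
The factor $\rho$ cancels, and $t_1\ge cn$ gives the result. ∎

If there is no resonant point, let $I_K$ be empty. Otherwise let $x_K$ be the direction of any one resonant point, and let
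$$
I_K=[x_K-\ell^2/n,\ x_K+\ell^2/n].
$$
By (12), $I_K$ is nonempty only if $n\le C\sqrt K$. Let $t_{\min}$ be the infimum of $t$ over the resonant points, with $\inf\emptyset=\infty$, and put
$$
H_K=\min(\sqrt K,\ t_{\min}/2),\qquad \delta_K=\frac1{H_K\sqrt K}\le C\Big(\frac1K+\frac1{n\sqrt K}\Big).\tag{13}
$$

**Proposition 2.4** *We have $\sup_x|G(x)-\Psi(x)|\le C\delta_K$. Under C3, $\sup_{x\notin I_K}|G(x)-\Psi(x)|\le C/K$.*

*Proof.* Let $|x|\le3\sqrt\ell$. The points in (4) belong to $\mathcal T$ and have direction $x$. None is resonant if $H=H_K$. Under C3, by Lemma 2.3, none is resonant if $H=\sqrt K$ and $x\notin I_K$. Lemma 2.1 gives both bounds.

For $x>3\sqrt\ell$, use the monotonicity of $G$ and the bound at a point of $[2\sqrt\ell,3\sqrt\ell]\setminus I_K$, noting that $|1-\Psi|\le C/K$ beyond $2\sqrt\ell$. The left tail is treated in the same way. ∎

**Proposition 2.5** *Consider a fixed model, on which the constants may now depend.*

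*(a) If $X$ is lattice, then for each large $K$ either one may take $x_K=0$, or $\delta_K\le C/K$.*

*(b) If $\psi(\tau)<1$ for all $\tau\ne0$, in particular if the $F_k$ are continuous, then $\delta_K\le K^{-1}+o(n^{-1}K^{-1/2})$.*

*(c) If $1-\psi(\tau)\ge e^{-\sqrt\tau}$ for all large $\tau$, then $I_K\subset[-C\ell^{-1/2},C\ell^{-1/2}]$.*

*(d) If $\limsup_{\tau\to\infty}\psi(\tau)<1$, then $I_K$ is empty and $\delta_K=1/K$.*

*Proof.* If $X$ has span $h$, then $D(2\pi bn/h,0)=0$. Either this point is resonant, or $2\pi bn/h>2\sqrt K$ and (13) applies. This proves (a).

Under (b), the continuity of $\psi$ and (12) force $t_{\min}/n\to\infty$.

The hypotheses of (c) and (d) imply that of (b), since $\psi$ is periodic if it equals 1 at a nonzero point. Under (c), a resonant point therefore has $t/(bn)\ge\ell^2/2$ by (12), and so $|x(v)|\le Cn\ell^{3/2}/t\le C\ell^{-1/2}$. Under (d), (12) is impossible. ∎

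## 3. Bootstrap approximation

### 3.1. Resampling the populations with their sizes

Draw $K$ pairs $(n_k^*,\widehat\mu_k^*)$ uniformly and with replacement from the pairs $(n_k,\widehat\mu_k)$. Compute $\widehat\mu^*$ and $\widehat S^*$ from them by (1), with $N$ replaced by $\sum n_k^*$. Let $T^*=(\widehat\mu^*-\widehat\mu)/\widehat S^*$ and $G^*(x)=P_*(T^*\le x)$, where $P_*$ is conditional on the data. This is the usual pairs cluster bootstrap. For equal sizes it is also the population resampling of [16].

Let $Z,\bar y,B$ refer to the original sample, so that $\bar y=Z_1/\sqrt K$. Put
$$
Z_4=K^{-1/2}\sum_k(Y_k^3-EY_k^3),\qquad U=1+|Z|+|Z_4|,\qquad \mathcal A=\Big\{K^{-1}\sum_kY_k^6\le A\Big\}.
$$
By C1, $EU^2\le C$.

**Lemma 3.1** *For each $A\ge1$ there is an event $\Omega\subset\mathcal A$, with $P(\mathcal A\setminus\Omega)\le K^{-2}$, on which $U\le C\ell$ and*
$$
\sup_x|G^*(x)-\Psi(x)|\le C(\delta_K+U/K).
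$$
*Under C3, we also have $\sup_{x\notin I_K}|G^*(x)-\Psi(x)|\le CU/K$ on $\Omega$.*

*Proof.* On $\mathcal A$, $\max|Y_k|\le(AK)^{1/6}$. Truncating the $Y_k$ at this level shifts the mean of $Z$ by $o(1)$ and that of $Z_4$ by $O(1)$. By Bernstein's inequality, outside a part of $\mathcal A$ of probability $O(K^{-3})$,
$$
|Z|\le\ell^{2/3},\qquad|Z_4|\le C\ell.\tag{14}
$$

We next show that the sample creates no new resonance. Consider deterministic parameters: a non-resonant $(t,s)\in\mathcal T$, a real $y$ with $|y|\le\ell^{2/3}/\sqrt K$, and a complex $\zeta$ with $|\zeta|\le1$. Put
$$
z_k=\exp i\{t(Y_k-w_ky)+s(Y_k-w_ky)^2\},\qquad \Gamma=\sum_k|z_k-\zeta|^2 .
$$
Up to a constant factor of modulus one, $z_k$ equals $e^{i(tY_k+sY_k^2)}e^{-2isw_kyY_k}$. Since $\sqrt K|sy|\le4\ell^{7/6}$, Minkowski's inequality gives
$$
E\Gamma\ge\sum_k\operatorname{Var}z_k\ge\big(\sqrt{D(t,s)}-C\ell^{7/6}\big)^2\ge\ell^3/2 .
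$$
The terms of $\Gamma$ are independent and lie in $[0,4]$. Chernoff's bound yields $P(\Gamma\le\ell^3/4)\le e^{-\ell^3/64}$.

On $\mathcal A$, $\Gamma$ is $CK^2$-Lipschitz in the parameters, and the parameter set contains a $K^{-3}$-net of at most $K^C$ points. So $\Gamma\ge\ell^2$ for all parameters at once, outside a part of $\mathcal A$ of probability $O(K^{-3})$. Let $\Omega$ be the part of $\mathcal A$ where this and (14) hold. Taking $y=\bar y$ and $\zeta=K^{-1}\sum z_k$, we obtain on $\Omega$, for every non-resonant $(t,s)\in\mathcal T$,
$$
\widehat D(t,s):=K\Big(1-\Big|\frac1K\sum_ke^{i\{t(Y_k-w_k\bar y)+s(Y_k-w_k\bar y)^2\}}\Big|^2\Big)\ge\ell^2.\tag{15}
$$

The statistic $T^*$ is that of Lemma 2.1 for pairs $(Y_k^*,W_k^*)$ drawn uniformly from the pairs $((Y_k-w_k\bar y)/B,\,w_k)$. On $\Omega$ we have $|B-1|\le C|Z|/\sqrt K$, and $Y_k^*$ has mean zero, variance one and a bounded sixth moment. Expanding the powers shows that the corresponding parameters satisfy
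$$
|\kappa^*-\kappa|\le\frac{CU}{\sqrt K},\qquad 
|\beta^*|=\frac1B\Big|Z_3-\frac{Z_1}K\sum_kw_k^2\Big|\le CU,\qquad 
D^*(t,s)=\widehat D(t/B,s/B^2).
$$

For $|x|\le3\sqrt\ell$, the rescaling sends the points of (4) to points of $\mathcal T$ with direction $x/B$. If $H=H_K$, they are not resonant, because $t/B<t_{\min}$.

Now assume C3, and let $H=\sqrt K$ and $x\notin I_K$. If a resonant point exists, then $n\le C\sqrt K$, so $|x/B-x|\le C\ell^{7/6}/n$. Thus $|x/B-x_K|\ge\ell^2/(2n)$, and by Lemma 2.3 no point with direction $x/B$ is resonant.

In both cases (15) gives (4) for $D^*$, and (5) gives the stated bounds. The tails are treated as in Proposition 2.4. ∎

### 3.2. Second order accuracy

The following proposition is the main result.

**Proposition 3.2** *For every $\eta>0$ there are $C$ and $K_0$, depending only on $M$ and $\eta$, such that for $K\ge K_0$, with probability at least $1-\eta$,*
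$$
\sup_x|G^*(x)-G(x)|\le C\Big(\frac1K+\frac1{n\sqrt K}\Big)\tag{16}
$$
*and, under C3,*
$$
\sup_{x\notin I_K}|G^*(x)-G(x)|\le\frac CK.\tag{17}
$$
*For a fixed model, the left sides are almost surely $O(\delta_K+\ell/K)$ and, under C3, $O(\ell/K)$.*

*In particular, if $n$ has order $K^\alpha$ with $0<\alpha<1/2$, the uniform error is almost surely $O(K^{-1/2-\alpha})$. It is almost surely $o(K^{-1/2-\alpha})$ when the $F_k$ are continuous.*

*Proof.* By Markov's inequality, $\mathcal A\cap\{U\le A\}$ has probability at least $1-\eta/2$ for a suitable $A=A(M,\eta)$. Proposition 2.4, Lemma 3.1 and (13) give (16) and (17).

The successive averages of $X_{k1},X_{k2},\dots$ form a reversed martingale. By Doob's inequality, the i.i.d. variables $\sup_m|m^{-1}\sum_{i\le m}X_{ki}-\mu|$ have a finite sixth moment, and they dominate $c|Y_k|$. By the strong law, for a large constant $A$, the event $\mathcal A$ almost surely holds for all large $K$. So does $\Omega$, by the Borel–Cantelli lemma, and $U\le C\ell$ on $\Omega$. The last assertion follows from Proposition 2.5(b). ∎

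The bound (16) also holds for the normalized mean $Z_1$ and its bootstrap version $K^{-1/2}\sum Y_k^*$. It suffices to use (7), with $x=0$, in place of (5).

For $0<p<1$, let $q_p^*=\inf\{x:G^*(x)\ge p\}$. The bootstrap lower confidence bound for $\mu$ at level $p$ is $\widehat\mu-q_p^*\widehat S$.

**Proposition 3.3** *Suppose that $E|X-\mu|^{12}\le M$, and fix $p$. Then $P(T\le q_p^*)=p+O(\delta_K)$. If C3 holds and $\Phi^{-1}(p)$ is at distance at least $\ell^2/n$ from $I_K$, then*
$$
P(T\le q_p^*)=p+O(1/K).\tag{18}
$$
*In particular, under C3, (18) holds for every $p\ne1/2$ in any fixed model which is lattice or satisfies the hypothesis of Proposition 2.5(c).*

*Proof.* Let $\delta=\delta_K$ for the first assertion and $\delta=1/K$ for the second. For $A$ large, Chebyshev's inequality gives $P(\Omega^c)\le C/K$.

There is a deterministic $q=\Phi^{-1}(p)+O(K^{-1/2})$ with $\Psi(q)=p$, and $\Psi'$ is bounded below near $q$. In the second case, points within $O(K^{-1/2})$ of $q$ lie outside $I_K$, since $\ell^2/n\ge c\ell^2/\sqrt K$ when $I_K$ is nonempty. On $\Omega$ we have $\delta U=o(K^{-1/2})$. Lemma 3.1, applied at $q\pm C\delta U$, then gives $|q_p^*-q|\le C\delta U$.

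If exactly one of $T\le q_p^*$ and $T\le q$ holds on $\Omega$, then $|T-q|\le C\delta U$. We have
$$
L_q-q=B(T-q)+q\{B-1-Z_2/(2\sqrt K)\}.
$$
By (8), it follows that $|L_q-q|\le C\delta(1+|R|^3)$ with $R=(Z,Z_4)$. This has probability $O(\delta)$ by (6). Finally $G(q)=p+O(\delta)$ by Proposition 2.4. The last assertion follows from the first two and Proposition 2.5. ∎

### 3.3. Lower bounds

In this subsection $n_k=n$ and $M$ is a sufficiently large absolute constant. The means $\mu_k$ take the values $-2,0,2$ with probabilities $1/4-\theta$, $1/2$, $1/4+\theta$, where $|\theta|\le1/8$. The errors $X_{ki}-\mu_k$ are i.i.d. and independent of the means. The first result uses Le Cam's two-point method.

**Proposition 3.4** *Let $\widetilde G$ be any estimator of $G$. With suprema over the models satisfying C1 and C3,*
$$
\sup P\Big\{|\widetilde G(0)-G(0)|\ge\frac c{n\sqrt K}\Big\}\ge\frac13 .
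$$
*For every fixed $x$ there is $c_x>0$ such that, for large $K$,*
$$
\sup P\{|\widetilde G(x)-G(x)|\ge1/K\}\ge c_x ,
$$
*even if the supremum is restricted to models with empty $I_K$.*

*Proof.* First let the errors equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Under $\theta=0$, the integer variable $S=N\widehat\mu$ has a nonnegative characteristic function, so its largest atom is at zero. Its variance is at most $3n^2K$. By Chebyshev's inequality, $P_0(S=0)\ge c/(n\sqrt K)$.

For small $\theta<0$ we have $-1<N\mu<0$, so $G_\theta(0)=P_\theta(S<0\text{ or }\widehat S=0)$. Let $\theta\uparrow0$ with $K$ fixed. Then $P_\theta\to P_0$ in total variation, while
$$
G_0(0)-G_\theta(0)\to P_0(S=0,\ \widehat S>0)\ge c/(n\sqrt K)-2^{-K}.
$$
No value of $\widetilde G(0)$ is within less than half this gap of both targets. This proves the first bound.

Next let the errors be standard normal. Then $\psi(\tau)=e^{-\tau^2}$, and (12) excludes resonant points. So $|G_\theta-\Psi_\theta|\le C/K$ uniformly in $\theta$, with
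$$
\kappa_\theta=\frac{8(16\theta^3-\theta)}{(2-16\theta^2+1/n)^{3/2}} .
$$
Take $\theta=r/\sqrt K$, with a constant $r=r(x)$ so large that $|G_\theta(x)-G_0(x)|\ge2/K$. The likelihood ratio has second moment at most $(1+8\theta^2)^K\le e^{8r^2}$ under $P_0$.

Let $\mathcal E=\{|\widetilde G(x)-G_\theta(x)|<1/K\}$. Either $P_\theta(\mathcal E^c)\ge1/2$, or the Cauchy–Schwarz inequality gives $P_0(\mathcal E)\ge e^{-8r^2}/4$. On $\mathcal E$, the error under $P_0$ is at least $1/K$. ∎

The last result shows that the rate $o(K^{-1/2-\alpha})$ of Proposition 3.2 cannot be improved for fixed models with continuous $F_k$.

**Proposition 3.5** *Let $0<\alpha<1/2$, let $n$ be the least odd integer not smaller than $K^\alpha$, and let $\omega_K>0$ tend to zero. There is a model with $|X|\le4$ and continuous $F_k$, satisfying C1 and C3, such that along a subsequence*
$$
P\Big\{\sup_x|G^*(x)-G(x)|\ge\frac{\omega_K}{n\sqrt K}\Big\}\to1 .
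$$

*Proof.* Take $\theta=0$ and errors $\sum_{j\ge1}h_j\epsilon_{kij}$, where the $\epsilon_{kij}$ are independent symmetric signs. The $h_j$ are powers of $1/2$, with $h_1=1$ and $h_{j+1}\le h_j/4$, so the $F_k$ are continuous. We choose $K_j$ and $h_{j+1}$ recursively.

Consider first the model with the series stopped at $j$. Then $X/h_j$ is an odd integer and $\psi(\tau)\le\cos^2(h_j\tau)$. Let $t_0=\pi bn/(2h_j)$. For large $K$ we have $t_0\le2\sqrt K$, and by (12) no point $(t,0)$ with $t\le t_0$ is resonant.

The variable $\Sigma^*=K(\widehat\mu^*-\widehat\mu)/b=B\sum Y_k^*$ takes its values in $(\pi/t_0)\mathbb Z$, so
$$
P_*(\widehat\mu^*=\widehat\mu)=\frac1{2t_0}\int_{-t_0}^{t_0}E_*e^{it\Sigma^*}dt .
$$
The data are bounded, so $P(\Omega)\ge1-K^{-2}$ for a suitable $A$. On $\Omega$, by (15), the integrand has modulus at most $e^{-\ell^2/2}$ for $|t|\ge\ell^{-1/2}$. The rest of the integral is asymptotic to $\sqrt{2\pi/K}$, by the Taylor expansion in the proof of Lemma 2.1. That proof also gives $P_*(\widehat S^*=0)\le CK^{-3/2}$. Hence, on $\Omega$,
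$$
P_*(\widehat\mu^*=\widehat\mu,\ \widehat S^*>0)\ge\frac{ch_j}{n\sqrt K}\ge\frac{2\omega_K}{n\sqrt K}\tag{19}
$$
for all large $K$. Fix such an odd $K=K_j>K_{j-1}$. Then $N$ is odd, so $|\widehat\mu|\ge h_j/N$.

The remaining terms of the series move each observation by at most $2h_{j+1}$. Put $d=h_j/(8n\sqrt K)$. If $h_{j+1}$ is small enough, the full model has the following two properties at $K=K_j$.

First, $|\widehat\mu|\ge h_j/(2N)$ and $0<\widehat S\le4/\sqrt K$ almost surely. So $G$ is constant on $(-d,d)$.

Second, every resample counted in (19) has $|T^*|<d/2$. This follows by continuity, since the stopped model has finitely many samples and resamples.

Thus $G^*(d/2)-G^*(-d/2)\ge2\omega_K/(n\sqrt K)$ with probability at least $1-K^{-2}$. The error at one of the points $\pm d/2$ is at least half of this. ∎

The same argument applies to the normalized statistics, and it is unaffected by deterministic factors such as $K/(K-1)$ in the variance estimators. With $\omega_K=1/\log K$, it contradicts both assertions of [16, Proposition 3.5] for every $0<\alpha<1/2$.

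## 4. Discussion

For sub-samples of order $K^\alpha$, $0<\alpha<1$, the minimax uniform error is of order $K^{-\min(1/2+\alpha,\,1)}$, and the ordinary population bootstrap attains it. Under C3, any loss with respect to $K^{-1}$ is confined to one short interval. Outside it, the rate known under Cramér's condition holds for all distributions with six moments. For $\alpha<1/4$ this rate is faster than the one stated in [16]. For $\alpha\ge1/4$, Proposition 3.4 shows that no method achieves the stated rate uniformly over the models, even at a single point.

The exponent $1/2+2\alpha$ does arise for an integrated error. Under C3, (16) and (17) give, for fixed $y>0$,
$$
\int_{-y}^y|G^*(x)-G(x)|\,dx=O_P\big(K^{-1}+K^{-1/2-2\alpha}\log^2K\big).
$$

The powers of $\log K$ in C2 and in the length of $I_K$ have not been optimized. For laws not covered by Proposition 2.5(a), (c) or (d), we have shown that there is at most one exceptional interval, without placing it near the origin. Our expansion has one correction term. Two-sided errors of order $o(1/K)$, obtained for smooth data in [7], would require a further one.

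## References

[1] Angst, J. and Poly, G. (2017). A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.* 22.

[2] Bentkus, V. and Götze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. *Ann. Probab.* 24.

[3] Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13.

[4] Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* 19.

[5] Djogbenou, A. A., MacKinnon, J. G. and Nielsen, M. Ø. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *J. Econometrics* 212.

[6] Field, C. A. and Welsh, A. H. (2007). Bootstrapping clustered data. *J. R. Stat. Soc. B* 69.

[7] Gafarov, B. and Ura, T. (2026). Refined cluster robust inference. arXiv:2603.24786.

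[8] Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* 50.

[9] Götze, F. and van Zwet, W. R. (2005). An expansion for a discrete non-lattice distribution. arXiv:2103.12018.

[10] Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.

[11] Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer.

[12] Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31.

[13] Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* 16.

[14] Mirakhmedov, S. M., Jammalamadaka, S. R. and Ekström, M. (2015). Edgeworth expansions for two-stage sampling with applications to stratified and cluster sampling. *Canad. J. Statist.* 43.

[15] Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

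[16] Pons, O. (2007). Bootstrap of means under stratified sampling. *Electron. J. Stat.* 1.

[17] Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* 9.

[18] Song, K. (2018). A uniform-in-$P$ Edgeworth expansion under weak Cramér conditions. arXiv:1806.01431.

[19] Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. *Ann. Statist.* 50.
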